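# Markovian MDC Enhanced IoT Networks with Return Trips: Stability Region, Delay and Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile data collector (MDC) that leaves for an access point (AP) once it is loaded moves in a way that depends on the queues it serves. We analyze this feedback in a model with finite-state Markov mobility, one contact state per sensor, Poisson traffic and memoryless return decisions. For constant link rates, we determine the stability region for any number of sensors and MDCs, and the heavy-traffic delay when the bottleneck sensor is unique. The same method proves the 1994 conjecture of Fayolle and Lasgouttes on polling with state-dependent routing, when mean travel times are positive and the empty server has one essential class. We then study lattice random waypoint motion on an $L\times L$ torus with independently placed sensors and bounded interference. With APs on a square grid, the per-sensor capacity is asymptotic to an explicit constant over $\log L$. With APs on a grid or placed independently, every fixed traffic rate overloads a positive expected fraction of the sensors. Sending each MDC back to the point where it stopped collecting restores a capacity that does not vanish.

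## I. Introduction

Sparse Internet of Things (IoT) deployments often rely on vehicles, animals or drones to carry data from sensors to APs. Sun et al. [1] studied a natural three-tier design. An MDC roams at random and collects packets. When it holds $K$ of them, it travels to the nearest AP, unloads, and roams again. Their analysis treats the MDCs as a homogeneous Poisson process, and declares a sensor stable when its traffic intensity is below its probability of contact with an MDC.

The return trip, however, changes the contact probability. Each trip removes an MDC near a sensor and releases it near an AP. Every queue therefore affects the service of every other queue, even without radio interference. To know how much traffic the network can carry, and with what delay, one has to solve this closed loop. We do so for a Markov version of the network, with no independence approximation.

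### A. Related Work

The three-tier architecture with randomly walking collectors goes back to [2]. Capacity and stability results for mobile networks usually assume that motion is independent of the queues [3]–[5], or that it is fully controlled [6]. The return trip fits neither assumption.

In queueing terms, the network is a multi-server polling system with state-dependent routing. For one server, the stability region is known for state-independent Markovian routing [7], and for exhaustive service with greedy-type routing [8]. With limited service and adaptive rules, it can depend on entire service-time distributions [9].

The closest work is that of Fayolle and Lasgouttes [10], in which one server uses one routing matrix after a service and another after an empty visit. They computed the stationary position of the server and derived necessary conditions for stability. They proved sufficiency when the two matrices coincide, or under a further condition on every ergodic saturated subsystem, and conjectured it in general. We know of no earlier proof of this conjecture. Lemma 1 and the necessity part of Theorem 1 below are multi-server forms of their balance argument.

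Our Lyapunov function is suggested by the Lovász–Winkler formula [11], which expresses the least mean time to stop a Markov chain in a given distribution as a maximum of hitting-time differences. The delay analysis uses the drift and transform methods of [12], [13]. The capacity analysis leads to a field resembling the planar Gaussian free field, whose maximum was found in [14]. We treat it with Kistler's multiscale second moment method [15].

### B. Contributions and Organization

In the model of Section II, the contributions are the following.

- For constant link rates, stability is equivalent to one explicit linear inequality per sensor (Theorem 1). Under interference, our necessary and sufficient conditions differ only in the link term.
- For constant link rates and a unique bottleneck, we obtain the heavy-traffic queue length distribution and mean end-to-end delay (Theorem 2).
- For lattice networks with random sensors, we find the sharp $1/\log L$ capacity law for grid APs (Theorem 3). We also show that a positive fraction of the traffic goes unserved, for grid or random APs (Theorem 4). Corollary 1 gives a remedy.
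- We prove the conjecture of [10] for positive mean travel times and one essential class, which is the case in which its balance equations have a unique solution (Theorem 5).

Section II describes the model, and Section III characterizes contacts and queues. Section IV presents the theorems, Section V discusses them, and Section VI concludes. The longer proofs are in the appendices, and Table I lists the notation.

**TABLE I. SUMMARY OF NOTATION**

| Notation | Definition |
|---|---|
| $N,\ X_m,\ n_x$ | Number of MDCs, state of MDC $m$, number of MDCs in state $x$ |
| $Q,\ \pi_x,\ R$ | Mobility generator, its stationary law, jump kernel after a reception |
| $\xi_i,\ \mu_i,\ q_i$ | Arrival rate, link rate and queue length of sensor $i$ |
| $H_x(y)$ | Mean time to reach $x$ from $y$ under $Q$ |
| $K,\ a(i),\ t_i$ | Mean load per trip, AP used from $i$, mean trip duration |
| $\lambda_s,\ \lambda_m,\ \lambda_a$ | Sensors, MDCs and APs per lattice site |
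| $v,\ w,\ p$ | Velocity, mean walk duration, mean pause duration |

## II. SYSTEM MODEL

### A. Network Model

There are $N$ MDCs. Each has a state in a finite set $\mathcal X$, which may record position, heading and stage. Between packet receptions, the MDCs move independently according to a generator $Q$ with exactly one closed communicating class $\mathcal X_0$. Its stationary law is $(\pi_x)$. Reversibility is not assumed.

The class $\mathcal X_0$ represents the data collection stage, and the transient states represent trips to APs. Each sensor has a single contact state of its own, so we identify the sensors with a nonempty set $\mathcal S\subseteq\mathcal X_0$.

### B. Traffic Model and Transmission Strategy

Packets arrive at the sensors as independent Poisson processes of rates $\xi_i>0$. While $q_i>0$, each MDC in state $i$ receives packets at rate $\mu_i$. Queue $i$ is thus served at rate
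$$r_i=\mu_i n_i\mathbf 1\{q_i>0\}.$$
After a reception, the receiving MDC jumps to a state drawn from a probability distribution $R(i,\cdot)$. The kernel $R$ is arbitrary, and the main example is the following.

**Definition 1** (Collect-and-return). After a reception at $i$, the MDC stays in state $i$ with probability $1-1/K$. Otherwise it makes a trip of mean duration $t_i$, unloads all its packets, and resumes roaming at the AP $a(i)$.

The network state $\omega=(q,X_1,\dots,X_N)$ is a Markov chain with bounded rates. We denote its generator by $\mathcal A$ and write $|q|=\sum_iq_i$. The network is *stable* if this chain has a stationary distribution.

### C. Mobility Model

Theorems 1 and 2 allow any $Q$ as above. For large networks, we use a lattice version of the simple random waypoint (SRWP) model of [1].

**Definition 2** (Lattice SRWP network). The sites form the torus $(\mathbb Z/L\mathbb Z)^2$, and $N=\lceil\lambda_mL^2\rceil$. An MDC pauses at a site for an exponential time of mean $p$. It then makes a random step $U$, which takes a phase-type time of mean $w$. The law of $U$ is invariant under the symmetries of the square, has finite support generating $\mathbb Z^2$, and satisfies $\mathrm E|U|^2=(vw)^2$.

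Site $i$ holds a sensor if $\eta_i=1$, where the $\eta_i$ are independent Bernoulli variables of mean $\lambda_s\in(0,1)$. Its contact state is "pausing at $i$", and its arrival rate is $\xi$. The MDCs follow Definition 1, and a trip ends in the state "pausing at $a(i)$".

### D. Channel Model and Interference

To include interference, we let $\mu_i=\mu_i(\omega)$ be any function of the network state with
$$0<\underline\mu_i\le\mu_i(\omega)\le\overline\mu_i .$$
For example, take Rayleigh fading with link distance $d_0$, SINR threshold $T_s$ and path loss exponent $\alpha>2$. Then $\mu_i(\omega)$ is proportional to $\prod_k\big(1+T_s(d_0/|k-i|)^\alpha\big)^{-1}$, where $k$ runs over the other active sensors. On the lattice, this product is bounded below uniformly in $L$.

**Remark 1.** *The model differs from that of [1] in four ways. Space is discrete and durations are Markovian. A sensor has one contact state, so on the lattice it transmits only during pauses. Simultaneous contacts are served in parallel. The load per trip is geometric with mean $K$, which agrees with a fixed threshold only for $K=1$.*

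## III. CONTACT AND QUEUEING MODELING

### A. Contact Model Characterization

For $x\in\mathcal X_0$, the mean hitting time $H_x$ satisfies
$$QH_x=\mathbf 1_x/\pi_x-1. \tag{1}$$
Away from $x$ this is the first-step equation. The value at $x$ follows from $\sum_y\pi_yQH_x(y)=0$. Define
$$h_{ix}=\sum_yR(i,y)H_x(y)-H_x(i),$$
the mean amount by which a reception at $i$ postpones the next visit to $x$. It may be negative. By (1),
$$\mathcal A\sum_mH_x(X_m)=-N+\frac{n_x}{\pi_x}+\sum_ir_ih_{ix}. \tag{2}$$

**Lemma 1.** *In a stable network, whatever the interference, the stationary means satisfy $\mathrm Er_i=\xi_i$ and*
$$\mathrm En_x=\pi_x\Big(N-\sum_i\xi_ih_{ix}\Big),\qquad x\in\mathcal X_0 .$$

*Proof:* The rates are bounded, so $\mathrm E\mathcal Af=0$ for every integrable $f$. Taking $f=\min(q_i,k)$ and letting $k\to\infty$ gives $\mathrm Er_i=\xi_i$. Now take expectations in (2). ∎

### B. Queueing Model Characterization

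For a vector $\mu$ of constants and $i,j\in\mathcal S$, define the matrix $M=M(\mu)$ and the *workloads* $Z_j$ by
$$M_{ji}=h_{ij}+\frac{\mathbf 1\{i=j\}}{\mu_j\pi_j},\qquad Z_j=(Mq)_j+\sum_mH_j(X_m).$$
Since $\mathcal Aq_i=\xi_i-r_i$, the terms $r_ih_{ij}$ cancel against those in (2). For constant link rates,
$$\mathcal AZ_j=(M\xi)_j-N+I_j,\qquad I_j=\frac{n_j}{\pi_j}\mathbf 1\{q_j=0\}. \tag{3}$$
Under interference, (3) holds with "$\le$" if $M=M(\underline\mu)$.

Thus the drift of $Z_j$ is controlled whenever queue $j$ is nonempty, regardless of the other queues. The next lemma shows that, once the backlog is large, the largest workload belongs to a nonempty queue.

**Lemma 2** (Maximum principle). *For a nonzero $q\in\mathbb R_+^{\mathcal S}$, let $W(x)=\sum_iq_ih_{ix}$. The maximum of $W$ over $\mathcal X_0$ is nonnegative and is attained at a sensor $j$ with $q_j>0$. Moreover, there is $c>0$, independent of $q$, such that $V(q)=\max_j(Mq)_j$ satisfies*
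$$V(q)\ge c|q|,\qquad (Mq)_j\le V(q)-c|q|\quad\text{whenever }q_j=0. \tag{4}$$

*Proof:* See Appendix A.

**Lemma 3.** *Let $(Y_j)$ be finitely many functions of the state with bounded jumps, and let $\mathcal E$ be a set of states. Suppose there are constants $g>0$, $c\in(0,1)$ and $C$ such that, outside $\mathcal E$, each $j$ satisfies*
$$\mathcal AY_j\le-g\qquad\text{or}\qquad Y_j\le(1-c)\max_kY_k^++C .$$
*Then, for all small $\theta>0$, the function $F=\sum_je^{\theta Y_j}$ satisfies*
$$\mathcal AF\le-\tfrac14\theta gF+C'+C'F\mathbf 1_{\mathcal E}. \tag{5}$$
*The range of $\theta$ and the constant $C'=C'(\theta)$ depend only on $g,c,C$, the number of functions, and the bounds on jumps and rates.*

*Proof:* Taylor's formula gives $\mathcal Ae^{\theta Y_j}\le e^{\theta Y_j}(\theta\mathcal AY_j+C_1\theta^2)$. This is always at most $C_2e^{\theta Y_j}$. Under the first alternative, it is at most $-\frac12\theta ge^{\theta Y_j}$ for small $\theta$. Under the second, $e^{\theta Y_j}\le C_3(1+F)^{1-c}$. Hence
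$$\mathcal AF\le-\tfrac12\theta gF+C_4(1+F)^{1-c}+C_4F\mathbf 1_{\mathcal E},$$
which implies (5). ∎

In a stable network, if $F,f,s\ge0$ and $\mathcal AF\le-f+s$, then $\mathrm Ef\le\mathrm Es$ in steady state [16, Theorem 14.3.7]. Therefore (5) gives
$$\mathrm EF\le C''\big(1+\mathrm E[F\mathbf 1_{\mathcal E}]\big). \tag{6}$$

## IV. PERFORMANCE ANALYSIS

### A. Stability Region

**Theorem 1.** *With constant link rates, the network is stable if and only if*
$$\frac{\xi_j}{\mu_j\pi_j}+\sum_{i\in\mathcal S}\xi_ih_{ij}<N\qquad\text{for every }j\in\mathcal S. \tag{7}$$
*Under interference, (7) with $\underline\mu$ is sufficient, and (7) with $\overline\mu$ is necessary. Under the sufficient condition, $|q|$ has a finite exponential moment in steady state.*

*Proof:* The state in which all queues are empty and all MDCs are at $j$ can be reached from every state. So a stationary law, if it exists, is unique and gives that state positive probability. It follows that $\xi_j=\mathrm Er_j<\overline\mu_j\mathrm En_j$, and Lemma 1 gives necessity.

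For sufficiency, take $M=M(\underline\mu)$ and $g=N-\max_j(M\xi)_j>0$. If $q_j>0$, then $\mathcal AZ_j\le-g$ by (3). If $q_j=0$, then (4) and the bound $0\le\max_kZ_k\le C(1+|q|)$ give
$$Z_j\le\max_kZ_k-c|q|+C\le(1-c')\max_kZ_k+C'. \tag{8}$$
Lemma 3 therefore applies with $Y_j=Z_j$ and $\mathcal E=\emptyset$. Since $F\ge e^{\theta c|q|}$, we have $\mathcal AF\le-1$ outside a finite set. Foster's criterion gives stability, and (6) gives the moment bound. ∎

**Remark 2.** *Without the sum, (7) says that $\xi_j/\mu_j$ is below the mean number $N\pi_j$ of freely roaming MDCs in contact. This is the analogue of the condition in [1, Remark 3]. The sum is the exact effect of the return trips. Lemma 1 does not use the lower bound on the link rates, so no state-dependent rule that suppresses transmissions can stabilize rates outside the closure of (7).*

### B. Delay Performance

Assume constant link rates. Let $\xi^*$ be a positive vector with $\max_j(M\xi^*)_j=N$, and suppose that the maximum is attained at a single sensor $b$. Let $u^*$ be the unique row vector on $\mathcal X$ with
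$$u^*Q+\sum_i\xi_i^*\big(R(i,\cdot)-\mathbf 1_i\big)=0,\qquad\sum_xu_x^*=N. \tag{9}$$
Define
$$\begin{aligned}\sigma^2={}&\sum_i\xi_i^*M_{bi}^2+\sum_{x,y}u_x^*Q(x,y)\big(H_b(y)-H_b(x)\big)^2\\&+\sum_{i,y}\xi_i^*R(i,y)\big(H_b(y)-H_b(i)-M_{bi}\big)^2 .\end{aligned} \tag{10}$$

**Theorem 2.** *Under these assumptions, let $\xi=(1-\varepsilon)\xi^*$ and $\varepsilon\downarrow0$. In steady state, $\mathrm Eq_i$ stays bounded for $i\ne b$. The variable $\varepsilon q_b$ converges in law to an exponential variable of mean $\sigma^2/(2NM_{bb})$, and its mean converges too. Under Definition 1, the mean end-to-end delay of a packet satisfies*
$$\lim_{\varepsilon\downarrow0}\ \varepsilon\,\mathrm E(\mathbf D)=\frac{\sigma^2}{2NM_{bb}\sum_i\xi_i^*}.$$

*Proof:* See Appendix B.

### C. Capacity of Large Networks

Consider the network of Definition 2, and write $\mathsf Pf(x)=\mathrm Ef(x+U)$. Let $A_L$ be the function on the torus with $A_L(0)=0$ and $(\mathsf P-I)A_L=\mathbf 1_0-L^{-2}$. For pause states,
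$$\pi_j=\frac p{(p+w)L^2},\qquad H_j(x)=(p+w)L^2A_L(x-j).$$
Consequently,
$$h_{ij}=\frac{t_i+(p+w)L^2k(i,j)}K,\qquad k(i,j)=A_L(a(i)-j)-A_L(i-j). \tag{11}$$
The function $k(i,\cdot)$ is the potential of a dipole joining a sensor to its AP. By Lemma 1, these random dipoles add up to shape the MDC density. Their sum has variance of order $\log L$, and its extreme value determines the capacity.

**Theorem 3.** *In the lattice SRWP network, place the APs on the grid $(\ell\mathbb Z)^2$, where $\ell\ge3$ is odd, so that $\lambda_a=\ell^{-2}$. Let $a(i)$ be the nearest AP. Suppose that the $t_i$ are bounded and that the link rates lie between two positive constants, uniformly in $L$. Put*
$$C^*=K\lambda_m\,\frac{v^2w^2}{4(w+p)}\sqrt{\frac{6\pi\lambda_a}{\lambda_s(1-\lambda_s)(1-\lambda_a)}} .$$
*Fix $\varepsilon>0$ and let $L\to\infty$ through multiples of $\ell$. With probability tending to one, the network is stable for all $\xi\le(1-\varepsilon)C^*/\log L$ and unstable for all $\xi\ge(1+\varepsilon)C^*/\log L$.*

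*Proof:* See Appendix C.

At a fixed traffic rate, the failure is not confined to a few sensors or to grid layouts.

**Theorem 4.** *In the lattice SRWP network, let the map $a$ be independent of the sensors. Suppose there are $e\in\mathbb Z^2\setminus\{0\}$ and $\beta>0$, independent of $L$, such that the expected number of sites with $a(i)=i+e$ is at least $\beta L^2$. Then, for every $\xi>0$, there is $c>0$ such that for all large $L$ and all link rates,*
$$\mathrm E\Big[\liminf_{t\to\infty}|q(t)|/t\Big]\ge cL^2 .$$
*In particular, the expected number of sensors with $\limsup_tq_i(t)/t>0$ is at least $cL^2/\xi$.*

*Proof:* See Appendix D.

For nearest-AP return, the hypothesis holds with $e=(1,0)$. On the grid, take $\beta=\lambda_a$. For APs placed independently with probability $\lambda_a\in(0,1)$, the lattice analogue of the Poisson layout in [1], take $\beta=\lambda_a(1-\lambda_a)^4$.

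The loss disappears if every trip ends at the site where it began. We call this the *round-trip rule*, and $t_i$ then denotes the mean round-trip time.

**Corollary 1.** *Under the round-trip rule with a constant link rate $\mu$, the lattice network is stable if and only if*
$$\xi\Big(\frac{p+w}{p\mu}+\frac1{KL^2}\sum_{i\in\mathcal S}t_i\Big)<\frac N{L^2}. \tag{12}$$
*With each $t_i$ replaced by $t_{\max}=\max_it_i$, condition (12) is also sufficient when an MDC leaves after exactly $K$ receptions.*

*Proof:* Here $h_{ij}=t_i/K$, so the first claim is Theorem 1. For the second, add to the state the counter $k_m\in\{0,\dots,K-1\}$ of each MDC, and put
$$Y_j=\frac{q_j}{\mu\pi_j}+\frac{t_{\max}}K\Big(|q|+\sum_mk_m\Big)+\sum_mH_j(X_m).$$
A reception never increases the sum of the last two terms. So the stated condition gives $\mathcal AY_j\le-g<0$ when $q_j>0$. When $q_j=0$, inequality (8) holds for the $Y_j$. Lemma 3 and Foster's criterion apply. ∎

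### D. The Fayolle–Lasgouttes Conjecture

In the model of [10], one server visits finitely many stations. If the current station $i$ is nonempty, one customer leaves, the server moves according to $P(i,\cdot)$, and the vector of new arrivals has mean $\tau_i\lambda$. If it is empty, the server moves according to $\tilde P(i,\cdot)$, and the arrivals have mean $\tilde\tau_i\lambda$. The joint law of the move and the arrivals depends only on $i$ and on whether $i$ is empty.

When $\tilde P$ has one essential class, there is a unique row vector $y$ with
$$y(I-\tilde P)=\lambda(P-I),\qquad\sum_iy_i\tilde\tau_i+\sum_i\lambda_i\tau_i=1. \tag{13}$$
In the notation of [10], $y_j=F_j/\bar\tau-\lambda_j$ is the rate of empty visits to $j$. Their necessary conditions (4.1)–(4.2) state that every $y_j$ is positive. Sufficiency is conjectured in their Section 4.2.

**Theorem 5.** *Suppose that the chain of server position and queue lengths is irreducible, that $\tilde P$ has exactly one essential class, and that $0<\tau_i,\tilde\tau_i<\infty$. Then the chain is positive recurrent if and only if $y_j>0$ for every $j$.*

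*Proof:* Necessity is [10, Theorem 4]. For sufficiency, see Appendix E.

## V. NUMERICAL RESULTS AND DISCUSSIONS

### A. Impact of the Return Trip

Take a ring with an even number $n$ of sites, a sensor of rate $\xi$ at each, and one AP at $0$. Let the MDCs perform simple random walks at unit rate, with instantaneous trips. Then $H_j(x)=d(n-d)$, where $d=|x-j|$, and
$$\sum_ih_{ij}=\frac nK\Big[j(n-j)-\frac{n^2-1}6\Big].$$
The bottleneck is $j=n/2$, and (7) becomes
$$\xi\Big(\frac1\mu+\frac{n^2+2}{12K}\Big)<\frac Nn .$$
For $n=100$, $\mu=10$ and $K=64$, the two terms in parentheses are $0.1$ and about $13.02$. The contact condition alone overestimates the capacity by a factor of about $131$, although the trips take no time.

### B. Impact of Velocity and Link Quality

On the lattice, the contact term $(p+w)/(p\mu)$ does not depend on the velocity, which matches the insensitivity observed in [1]. The constant $C^*$, by contrast, is proportional to $v^2$ and does not involve the link rates. In the limit of Theorem 3, capacity is set by how quickly MDCs diffuse back into depleted regions. Since $\log L$ grows slowly, the exact condition (7) should be used at moderate sizes.

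### C. Impact of the Restart Position

The second half of a round trip delivers no data. Nevertheless, when the average trip time is bounded, (12) gives a capacity bounded away from zero. In the setting of Theorem 3, the round-trip rule therefore gains a factor of order $\log L$.

## VI. Conclusion

For Markov mobility with memoryless return decisions and constant link rates, mean hitting times determine the stability region, and also the heavy-traffic delay at a unique bottleneck. In the random lattice networks considered, restarting from the AP makes the capacity vanish, and restarting from the departure point does not.

Two cases of the model in [1] remain open: a fixed threshold $K\ge2$ with restart at the AP, and contact areas containing several states. In both, flow conservation no longer determines where the trips begin.

## APPENDIX A: PROOF OF LEMMA 2

Let $B=\{i:q_i>0\}$, and define the linear functional
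$$\mathcal Lf=\sum_iq_i\big(Rf(i)-f(i)\big).$$
It vanishes on constants, and $W(x)=\mathcal LH_x$.

Fix $x\in\mathcal X_0\setminus B$. Let $\pi_xf(y)$ be the mean time that the $Q$-chain started at $y$ spends in $x$ before hitting $B$. Then $f\ge0$, $f=0$ on $B$, and $Qf=-\mathbf 1_x/\pi_x$ off $B$. The numbers $\nu_j=\pi_jQf(j)$, $j\in B$, are nonnegative. They sum to one because $\sum_y\pi_yQf(y)=0$. By (1),
$$Q\Big(f+H_x-\sum_{j\in B}\nu_jH_j\Big)=0 .$$
There is only one closed class, so the function in parentheses is constant. Applying $\mathcal L$ gives
$$W(x)-\sum_{j\in B}\nu_jW(j)=-\sum_iq_iRf(i)\le0 .$$
Hence the maximum of $W$ is attained in $B$.

Next, $\kappa=\sum_{x\in\mathcal X_0}\pi_xH_x$ satisfies $Q\kappa=\mathbf 1_{\mathcal X_0}-1$. It therefore equals a constant plus the mean time to enter $\mathcal X_0$. Since $\mathcal S\subseteq\mathcal X_0$, we get $\sum_x\pi_xW(x)=\mathcal L\kappa\ge0$, so $\max W\ge0$.

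Finally, $(Mq)_j=W(j)+q_j/(\mu_j\pi_j)$. Thus $V(q)>\max W\ge0$, and $(Mq)_j=W(j)<V(q)$ when $q_j=0$. These are strict inequalities between continuous functions on the compact sets $\{|q|=1\}$ and $\{|q|=1,\ q_j=0\}$. Homogeneity gives (4). ∎

## APPENDIX B: PROOF OF THEOREM 2

All constants are uniform for small $\varepsilon$. Put $g_j=N-(M\xi)_j$. Then $g_b=\varepsilon N$, and the other $g_j$ are bounded away from zero. All polynomial moments are finite by Theorem 1, so (3) gives $\mathrm EI_j=g_j$. If $b$ is the only sensor, (14) and (15) below are immediate.

*Step 1: the backlog is small when queue $b$ is empty.* Let $Y_j=Z_j-Z_b$ for $j\ne b$. If $q_j>0$, then $\mathcal AY_j\le-g_j+\varepsilon N$. If $q_j=0$, then (4) gives $Y_j\le\max_kY_k^+-c|q|+C$, and the second alternative of Lemma 3 follows as in (8). By (6) with $\mathcal E=\emptyset$, $\mathrm E\sum_je^{\theta Y_j}\le C$.

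On $\{q_b=0\}$, (4) gives $\max_kY_k^+\ge c|q|-C$. Hence, for some $\theta_1>0$,
$$\mathrm E\big[e^{\theta_1|q|}\mathbf 1\{q_b=0\}\big]\le C,\qquad\mathrm E\big[|Z_b|I_b\big]=O(\sqrt\varepsilon). \tag{14}$$
The second bound follows from the first by Cauchy–Schwarz, since $\mathrm EI_b^2=O(\varepsilon)$.

*Step 2: the other queues stay bounded.* Let $\tilde Q$ be $Q$ with additional jumps from $b$ at rate $\mu_b$, distributed as $R(b,\cdot)$. It has one closed class, which contains $\mathcal X_0$. Let $\tilde Z_j,\tilde g_j,\tilde\pi_j$ refer to the network with generator $\tilde Q$ and sensors $\mathcal S\setminus\{b\}$.

On functions that do not involve $q_b$, the generators of the two networks differ only when $I_b>0$. By (3),
$$\mathcal A\tilde Z_j=-\tilde g_j+(\pi_j/\tilde\pi_j)I_j+O(I_b).$$
Taking expectations shows that $\tilde g_j=(\pi_j/\tilde\pi_j)g_j+O(\varepsilon)$, which is bounded away from zero. By Lemma 2 for the modified network, Lemma 3 applies to the $\tilde Z_j$ with $\mathcal E=\{q_b=0\}$. Choose $\theta$ so small that $F\le Ce^{\theta_1|q|}$. Then (6) and (14) give $\mathrm EF\le C$, and so
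$$\mathrm E\sum_{i\ne b}q_i\le C,\qquad\mathrm E|Z_b-M_{bb}q_b|\le C. \tag{15}$$
Note that $M_{bb}>0$ by (4).

*Step 3: the mean.* Let $\Gamma(\omega)$ be the sum, over all transitions, of the rate times the squared jump of $Z_b$. It equals (10) with $\xi_i$, $n_x$ and $r_i$ as the weights in the first, second and third sums. For the row vector $n=(n_x)$,
$$\mathcal An=nQ+\sum_ir_i\big(R(i,\cdot)-\mathbf 1_i\big). \tag{16}$$
So $u=\mathrm En$ solves (9) with $\xi$ in place of $\xi^*$, and $\mathrm E\Gamma\to\sigma^2$. The identity $\mathrm E\mathcal A(Z_b^2)=0$ reads
$$2\varepsilon N\,\mathrm EZ_b=\mathrm E\Gamma+2\mathrm E[Z_bI_b].$$
By (14), $\varepsilon\mathrm EZ_b\to\sigma^2/(2N)$.

*Step 4: the law.* Fix a real $s\ne0$ and let $f=\exp(\mathrm is\varepsilon Z_b)$. For $\psi$ with bounded jumps,
$$|\mathcal A(f\psi)-f\mathcal A\psi|\le C\varepsilon(1+|\psi|).$$
Hence $\mathrm E[f\mathcal A\psi]=O(\varepsilon)$ for $\psi=n_x$ and, by (15), for $\psi=q_i$ with $i\ne b$. The same holds for $\psi=Z_b$, because $\mathrm E|\mathcal AZ_b|\le2\varepsilon N$. By linearity it holds for $\psi=q_b$.

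It follows that $\mathrm E[f(r_i-\xi_i)]=O(\varepsilon)$ for all $i$. By (16), $\mathrm E[f(n-u)]Q=O(\varepsilon)$. Since $Q$ is injective on row vectors of sum zero, $\mathrm E[f(n-u)]=O(\varepsilon)$. Therefore $\mathrm E[f\Gamma]=\sigma^2\mathrm Ef+o(1)$. Also, (14) gives $\mathrm E[fI_b]=\varepsilon N+o(\varepsilon)$.

Now take expectations in the expansion
$$\mathcal Af=f\big(\mathrm is\varepsilon(I_b-\varepsilon N)-\tfrac12s^2\varepsilon^2\Gamma\big)+O(\varepsilon^3)$$
and divide by $\varepsilon^2$. This gives $\mathrm Ef\to\big(1-\mathrm is\sigma^2/(2N)\big)^{-1}$. Together with (15) and Step 3, it proves the claims on $q_b$.

*Step 5: the delay.* By Little's law, the mean time spent at a sensor is $\mathrm E|q|/\sum_i\xi_i$. Under Definition 1, from any state, a given MDC completes a trip within one time unit with probability bounded below. Indeed, a bounded number of prescribed transitions suffices, and the total rate is bounded. So the mean time spent on board is $O(1)$. ∎

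## APPENDIX C: PROOF OF THEOREM 3

Put $s^2=(vw)^2/2$ and
$$\phi(j)=\sum_i\eta_ik(i,j),\qquad\gamma=\frac{\lambda_s(1-\lambda_s)(\ell^2-1)}{6\pi s^4}.$$
By (11), the left side of (7), with either $\underline\mu$ or $\overline\mu$, equals
$$\xi L^2\Big[\frac{p+w}K\phi(j)+O(1)\Big].$$
By Lemma 2, the maximum of $\phi$ over the sensors equals its maximum over all sites. Since $C^*=K\lambda_m/\big(2\sqrt\gamma\,(p+w)\big)$, it suffices to prove that
$$\max_j\phi(j)/\log L\to2\sqrt\gamma\quad\text{in probability}. \tag{17}$$

*Step 1: the kernel.* We use two facts from [17, Theorems 4.4.4 and 6.3.8].

- The potential kernel $A$ of the walk on $\mathbb Z^2$, which satisfies $(\mathsf P-I)A=\mathbf 1_0$, obeys $A(x)=(\pi s^2)^{-1}\log|x|+\text{const}+O(|x|^{-2})$.
- If a function is harmonic and bounded by one on a ball of radius $\rho$, its increments over bounded distances at the center are $O(1/\rho)$.

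Let $p_t$ be the law at time $t$ of the rate-one walk on the torus, started at $0$. The characteristic function $\varphi$ of $U$ satisfies $1-\varphi(\vartheta)\ge c|\vartheta|^2$ on $[-\pi,\pi]^2$. Fourier expansion gives $p_t\le C/t$ for $t\le L^2$, and $|p_t-L^{-2}|\le CL^{-2}e^{-ct/L^2}$ for $t\ge L^2$.

Let $x$ be at torus distance at least $L/5$ from $0$, and let $t\le L^2$. Splitting the walk at time $t/2$ and using Chebyshev's inequality gives $p_t(x)\le C(t/L^2)(1/t)=C/L^2$. Since
$$A_L(x)-A_L(y)=\int_0^\infty\big(p_t(y)-p_t(x)\big)\,dt,$$
the oscillation of $A_L$ over such points is $O(1)$.

Extend $A_L$ periodically. The function $A_L(x)-A(x)+|x|^2/(2s^2L^2)$ is harmonic on $\{|x|_\infty\le3L/4\}$. Its oscillation is $O(1)$ on the outer boundary of this box, and hence inside. Its increments on $\{|x|_\infty\le L/2\}$ are therefore $O(1/L)$. With $z=i-j\ne0$ and $d_i=a(i)-i$, we obtain
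$$k(i,j)=\frac{d_i\cdot z}{\pi s^2|z|^2}+O\big(|z|^{-2}+L^{-1}\big).$$
Also $|k(i,j)|\le C/(1+|z|)$ for all $z$, so $\sum_i|k(i,j)|^3\le C$.

Over one AP cell, the average of $(d_i\cdot z)^2$ for fixed $z$ is $(\ell^2-1)|z|^2/12$. Replacing $z$ by its value at the cell center changes each squared main term by $O(|z|^{-3})$, which is summable. Thus, for $1\le\rho\le\rho'\le L$,
$$\lambda_s(1-\lambda_s)\sum_{\rho\le|i-j|<\rho'}k(i,j)^2=\gamma\log(\rho'/\rho)+O(1). \tag{18}$$

*Step 2: the upper bound.* The function $\sum_ik(i,\cdot)$ is $\ell$-periodic and has mean zero. Its image under $\mathsf P-I$ is $\ell^2\mathbf 1_{(\ell\mathbb Z)^2}-1$. It is therefore independent of $L$, and bounded. So we may replace $\phi$ by
$$\psi(j)=\sum_i\zeta_ik(i,j),\qquad\zeta_i=\eta_i-\lambda_s .$$

We have $\log\mathrm Ee^{u\zeta_i}=\frac12\lambda_s(1-\lambda_s)u^2+O(|u|^3)$. Suppose that $\Sigma=\sum_i\zeta_ic_i$ has $\sum_i|c_i|^3=O(1)$ and variance $t\gamma\log L+O(1)$. For fixed $t,x>0$, Chernoff's bound gives
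$$\mathbb P\big(|\Sigma|\ge x\sqrt\gamma\log L\big)\le CL^{-x^2/(2t)}. \tag{19}$$
Taking $t=1$ and $x>2$, a union bound over the $L^2$ sites proves the upper half of (17).

*Step 3: the lower bound.* Fix an integer $m\ge6$ and put $\rho_l=L^{l/m}$. For the $m-5$ levels $3\le l\le m-3$, let
$$\psi_l(j)=\sum_{\rho_l\le|i-j|<\rho_{l+1}}\zeta_ik(i,j).$$
Call $j$ *good* if $\psi_l(j)\ge(2/m)\sqrt\gamma\log L$ at every level. Let $G$ be the number of good sites.

By (18), $\psi_l(j)$ has variance $(\gamma/m)\log L+O(1)$, and its summands are $O(L^{-3/m})$. By the Berry–Esseen theorem, each level succeeds with probability $L^{-2/m+o(1)}+O(L^{-3/m})$, uniformly in $j$. The levels of one site are independent, so $\mathrm EG=L^{10/m+o(1)}$.

Sites at distance at least $2\rho_{m-2}$ are good independently. For any other pair $j,j'$, let $n\in\{3,\dots,m-3\}$ be the least index with $|j-j'|<2\rho_{n+1}$, and consider
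$$\Sigma=\sum_{l=3}^{m-3}\psi_l(j)+\sum_{l=3}^{n-1}\psi_l(j').$$
If $n=3$, the second sum is empty. Otherwise $|j-j'|\ge2\rho_n$, and the covariance of the two sums is at most
$$\sum_{|i-j'|<\rho_n}\frac C{\rho_n(1+|i-j'|)}=O(1)$$
in absolute value. Hence (19) applies with $t=(m+n-8)/m$ and $x=2t$. Both sites are good with probability at most $CL^{-2(m+n-8)/m}$.

There are at most $CL^{2+2(n+1)/m}$ pairs with index $n$. Summing over $n$ gives $\operatorname{Var}G\le CL^{18/m}=o\big((\mathrm EG)^2\big)$. So a good site exists with probability tending to one.

The remainder $\psi(j)-\sum_l\psi_l(j)$ has variance $(5/m)\gamma\log L+O(1)$. By (19) and a union bound, its absolute value is at most $3\sqrt{5\gamma/m}\,\log L$ at all sites, with probability tending to one. On the intersection of these two events,
$$\max_j\psi(j)\ge\big(2-10/m-3\sqrt{5/m}\big)\sqrt\gamma\log L .$$
As $m$ is arbitrary, (17) follows. ∎

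## APPENDIX D: PROOF OF THEOREM 4

Fix the deployment. A martingale with bounded jumps and bounded jump rates is $o(t)$ almost surely. Apply this to the martingales associated with (2) and with $\mathcal Aq_i=\xi-r_i$. Almost surely, every limit point $y$ of $q(t)/t$ satisfies
$$0\le y_i\le\xi\eta_i,\qquad\sum_i(\xi\eta_i-y_i)h_{ij}\le N\quad\text{for all sites }j .$$

Let $\|f\|=L^{-2}\sum_j|f(j)|$ and $\chi=\sum_i(\xi\eta_i-y_i)k(i,\cdot)$. By (11), $\chi\le B:=K(\lambda_m+1)/(p+w)$. Since $\chi$ sums to zero, $\|\chi\|\le2B$.

For an integer $T$, let $G_T=\sum_{n=0}^{T-1}\mathsf P^n\mathbf 1_0$. The equation for $A_L$ gives
$$k_T(i,j):=\big[(I-\mathsf P^T)k(i,\cdot)\big](j)=G_T(i-j)-G_T(a(i)-j),$$
so $\|k_T(i,\cdot)\|\le2T/L^2$. As $\mathsf P$ is a contraction, $\|(I-\mathsf P^T)\chi\|\le4B$. Therefore
$$\xi\Big\|\sum_i\eta_ik_T(i,\cdot)\Big\|\le4B+\frac{2T}{L^2}\liminf_{t\to\infty}\frac{|q(t)|}t . \tag{20}$$

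It remains to bound the left side from below. For large $L$, the number $S_T=\sum_z\big(G_T(z)-G_T(z+e)\big)^2$ is the same as on $\mathbb Z^2$. By Parseval's identity,
$$S_T=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\big(2-2\cos(\vartheta\cdot e)\big)\Big(\frac{1-\varphi(\vartheta)^T}{1-\varphi(\vartheta)}\Big)^2d\vartheta .$$
The function $(\vartheta\cdot e)^2/|\vartheta|^4$ is not integrable at $0$, so $S_T\to\infty$ by Fatou's lemma.

Let $v_j=\sum_{i:\,a(i)=i+e}k_T(i,j)^2$. Then $v_j\le S_T$ and $\mathrm E\sum_jv_j\ge\beta L^2S_T$. Hence $L^{-2}\,\mathrm E\sum_j\sqrt{v_j}\ge\beta\sqrt{S_T}$.

For fixed coefficients, $\mathrm E|\sum_i\eta_ic_i|\ge c_0(\sum_ic_i^2)^{1/2}$ with $c_0=c_0(\lambda_s)>0$. This follows by symmetrization and the inequality $\mathrm E|Y|\ge(\mathrm EY^2)^{3/2}/(\mathrm EY^4)^{1/2}$. Conditioning on $a$, we find that the left side of (20) has mean at least $\xi c_0\beta\sqrt{S_T}$.

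Choose $T$ so that this is at least $4B+1$. The first claim follows with $c=1/(2T)$. The second follows because each queue grows at rate at most $\xi$. ∎

## APPENDIX E: PROOF OF THEOREM 5

Assume $y>0$. To cover inessential stations, let $P_\varepsilon=(1-\varepsilon)\tilde P+\varepsilon J$, where $J$ is the uniform stochastic matrix. Let $\pi_j$ and $H_j$ belong to the irreducible generator $\operatorname{diag}(1/\tilde\tau_i)(P_\varepsilon-I)$, and put $T_j=\tilde\tau_j/\pi_j$. By (1), the function $f_j=H_j/T_j$ satisfies
$$(P_\varepsilon-I)f_j=\mathbf 1_j-\tilde\tau/T_j,\qquad f_j(j)=0 .$$
The right side is bounded uniformly in $\varepsilon$. Since $\tilde P$ has one essential class, the map $f\mapsto((\tilde P-I)f,f(j))$ is injective. So $f_j$ stays bounded as $\varepsilon\to0$. Likewise, the solution $y^\varepsilon$ of (13) with $P_\varepsilon$ in place of $\tilde P$ converges to $y$.

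Let $X$ be the position of the server, and define
$$h_{ij}=PH_j(i)-H_j(i),\qquad M^0_{ji}=\tau_i+h_{ij},\qquad Z_j^0=(M^0q)_j+H_j(X).$$
Multiplying the first equation for $y^\varepsilon$ by $H_j$ and using the second gives $1-(M^0\lambda)_j=T_jy_j^\varepsilon$.

Suppose that $q_j>0$ and $X=i$. Under the original dynamics, the mean one-step increment of $Z_j^0$ is
$$\begin{cases}-T_j\tau_iy_j^\varepsilon,&q_i>0,\\[2pt]-T_j\big[\tilde\tau_iy_j^\varepsilon-(\tilde P-P_\varepsilon)f_j(i)\big],&q_i=0,\end{cases}$$
where the second case uses $i\ne j$. Both expressions are negative for small $\varepsilon$, which we now fix. For small $\delta>0$, the function $Z_j=Z_j^0+\delta q_j$ still has mean increment at most $-g<0$ whenever $q_j>0$.

Apply Lemma 2 with $R=P$ and $1/(\mu_j\pi_j)=\delta$. Adding $\sum_i\tau_iq_i$ to every coordinate preserves (4). So $\max_kZ_k\ge c|q|$, and $Z_j\le\max_kZ_k-c|q|+C$ when $q_j=0$.

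Let $\Psi=\theta^{-1}\log\sum_je^{\theta Z_j}\ge0$ and $\alpha_j=e^{\theta Z_j}/\sum_ke^{\theta Z_k}$. If the vector $Z$ changes by $\Delta$, then $\Psi$ increases by at most
$$\sum_j\alpha_j\Delta_j+\min\big(\theta\|\Delta\|_\infty^2,\ 2\|\Delta\|_\infty\big).$$
The increment $\Delta$ has one of finitely many laws, each integrable. By dominated convergence, we can fix $\theta$ so that the last term has mean at most $g/4$ in every state.

The total weight $\sum_{j:\,q_j=0}\alpha_j$ tends to zero as $|q|\to\infty$. Hence the mean increment of $\Psi$ is bounded above everywhere, and is at most $-g/2$ outside a finite set. Foster's criterion gives positive recurrence. ∎
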